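\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{{\rm I}}

\begin{document}

\title{An invariant number of solutions of a piecewise linear system is a power of two, with application to the semi-smooth Newton method and to quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We count the solutions of the system $x^++Tx=b$. It is proved that if their number is the same for all $b$ in the interior of the range, then it equals $2^r$, where $r$ is at most the largest number of mutually inaccessible vertices in the digraph of $T$. Thus it is one or two when $T$ is irreducible. For every off-diagonal zero pattern, all the values allowed by this bound occur. No nondegeneracy is assumed, so the result covers the whole of Stone's class INS of linear complementarity problems. The question arises from a theorem of Barrios, Bello Cruz, Ferreira and N\'emeth on inverses whose rows have definite sign. Its uniqueness assertion fails, but we show that its hypothesis forces an invariant number of solutions. We compute this number and prove that the semi-smooth Newton method reaches a solution, identified in advance from the starting point, in at most $n+1$ steps. An application to the stationary points of nonconvex quadratic programs is given.
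\end{abstract}

\section{Introduction}
Given $T\in\R^{n\times n}$ and $b\in\R^n$, we are concerned with the number of solutions of
\begin{equation}\label{eq:pwls}
F(x):=x^++Tx=b,
\end{equation}
where $x^+$ has the components $\max\{x_i,0\}$. With $P(x):=\diag(\sgn(x^+))$, the semi-smooth Newton method of Brugnano and Casulli \cite{BC} for this system reads
\begin{equation}\label{eq:newton}
[P(x^k)+T]x^{k+1}=b,\qquad k=0,1,\ldots.
\end{equation}
Barrios, Bello Cruz, Ferreira and N\'emeth \cite{BBFN} studied it under the following hypothesis:
\begin{itemize}
\item[(H)] for every $x\in\R^n$ the matrix $[P(x)+T]^{-1}$ exists and has \emph{rows with definite sign}, that is, each of its rows is nonnegative or nonpositive.
\end{itemize}
Their Theorem~3 states that if (H) holds and \eqref{eq:pwls} is solvable, then the solution is unique and \eqref{eq:newton} finds it in finitely many steps. The proof treats the sign of each row as independent of $x$, which (H) does not require, and uniqueness can fail. For $n=1$ and $T=-1/2$, hypothesis (H) holds and the equation is $|x|/2=b$. How many solutions, then, does (H) allow?

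What (H) does imply is that the number of solutions hardly depends on $b$. Let $K(T):=F(\R^n)$. We say that $T$ has the \emph{invariant number} $\kappa$ if \eqref{eq:pwls} has exactly $\kappa<\infty$ solutions for every $b\in\inte K(T)$. We will see that every matrix satisfying (H) has an invariant number. The aim of this paper is to find all invariant numbers, with or without (H), and to determine how they depend on the coupling between the equations. Let $w(T)$ be the largest number of vertices in the digraph of $T$ such that no directed path leads from one of them to another. Our main result, Theorem~\ref{th:main}, is that the invariant numbers of the matrices with the same off-diagonal zero pattern as $T$ are exactly
\[
1,\ 2,\ 4,\ \ldots,\ 2^{w(T)}.
\]
In particular, an irreducible matrix of any order can only have the invariant number one or two.

The closest earlier work concerns the linear complementarity problem, of which \eqref{eq:pwls} is a reformulation. Unique solvability for all right-hand sides was characterized by Samelson, Thrall and Wesler \cite{STW}, and Murty \cite{Murty} showed that a number of solutions which is the same for all right-hand sides must be one. Cottle and Stone \cite{CS} studied uniqueness in the interior of the range. Stone \cite{Stone} introduced the class INS of matrices with an invariant number of solutions, and our definition is his; see also \cite[Chapter~6]{CPS}. He discussed the values which this number may take. To our recollection he obtained parity restrictions and left open whether it must be a power of two. We know of no later answer, and of no earlier result relating it to the zero pattern. The value two is attained by the $N$-matrices of the first category \cite{KS}, whose behaviour resembles the global fold of Ambrosetti and Prodi \cite{AP}. For diagonal $T$ the solutions of \eqref{eq:pwls} are listed in \cite[Proposition~2.2]{ABH}, where powers of two appear because the equations are independent. Theorem~\ref{th:main} needs no such structure, and it allows some of the matrices $P(x)+T$ to be singular.

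Concerning \eqref{eq:newton}, bounds of about $n$ steps are known when the inverses are nonnegative \cite{BC}, \cite[Proposition~8]{Hladik}, and under certain bounds on the row sum norm \cite{RR}. Rows with fixed signs are considered in \cite[Proposition~9]{Hladik}. In these results the solution is unique. We obtain the sharp bound $n+1$ under (H) alone, which confirms the convergence assertion of \cite{BBFN}, and we determine which solution is found.

The remainder is arranged as follows. Section~\ref{sec:prel} fixes the notation and collects auxiliary facts. The main theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:newton} returns to hypothesis (H). Section~\ref{sec:qp} deals with complementarity problems and quadratic programs, and Section~\ref{sec:concl} contains closing comments.

\subsection{Notations and preliminaries}\label{sec:prel}
We write $x^-:=(-x)^+$, $e_i$ for the unit vectors, $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean and spectral norms, and $\rho(\cdot)$ for the spectral radius. Inequalities are componentwise. Subvectors and submatrices are denoted by $x_X$ and $M_{XY}$. The set of diagonal matrices with diagonal entries in $\{0,1\}$ is $\mathcal P$. The polynomial $\det(\diag(p)+T)$ is nonzero and affine in each $p_i$. Hence $P+T$ is nonsingular for some $P\in\mathcal P$, and $\inte K(T)\neq\emptyset$.

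An index $i$ \emph{has access} to $j$ in a square matrix $M$ if $i=j$ or there is a chain $i=i_0,\ldots,i_m=j$ with all $M_{i_ti_{t+1}}\ne0$. The equivalence classes of mutual access are the \emph{classes} of $M$, and $M$ is \emph{irreducible} if it has only one. Thus $w(M)$ is the largest number of indices none of which has access to another. Access does not depend on the diagonal of $M$. It is the same for a nonsingular matrix and its inverse, since each is a polynomial in the other. By a \emph{monomial} matrix we mean a nonnegative matrix with exactly one positive entry in each row and column. Its classes are the cycles of the underlying permutation.

For an induction on the dimension we need a coordinate-free version of $F$. Let $N$ be a finite set and $V$ a real vector space of dimension $|N|$. An \emph{orthant map} is a map
\[
\Phi:\R^N\to V,\qquad \Phi(x)=\sum_{i\in N}\left(x_i^+a_i+x_i^-\bar a_i\right).
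\]
The $2|N|$ vectors $a_i,\bar a_i$ are its \emph{generators}. They are labelled, so two different generators may be equal as vectors. A point $x$ \emph{uses} $a_i$ if $x_i>0$, and $\bar a_i$ if $x_i<0$. The map $F$ is an orthant map with $a_i=(T+\Id)e_i$ and $\bar a_i=-Te_i$.

Each closed orthant selects one generator from each pair. On it $\Phi$ is linear, with $i$-th column $a_i$ or $-\bar a_i$. The determinant of this linear piece, in a fixed basis of $V$, is called the determinant of the orthant, and the orthant is \emph{nonsingular} if it is nonzero. We use the following classical result \cite{STW}; see also \cite[Theorem~3.3.7]{CPS}.

\begin{theorem}[Samelson, Thrall and Wesler]\label{th:stw}
If the determinants of all orthants have the same nonzero sign, then $\Phi$ is a homeomorphism onto $V$.
\end{theorem}

A point is \emph{regular} if the determinants of all orthants containing it have the same nonzero sign, and \emph{singular} otherwise. For $N=\emptyset$ the only point is regular. Regularity depends only on the signs of the components and persists when a zero component becomes nonzero, so the regular points form an open set. Their image is denoted by $R(\Phi)$. We call $\Phi$ \emph{separated} if no singular point is mapped into $R(\Phi)$.

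Let $D\subset N$. For each $i\notin D$ choose one of $a_i,\bar a_i$, in such a way that the chosen generators are linearly independent, and let $W$ be their span. The generators with indices in $D$ define an orthant map $\Phi':\R^D\to V/W$, which we call a \emph{minor} of $\Phi$. A minor of a minor is a minor. A \emph{lift} of $x'\in\R^D$ is a point $x\in\R^N$ with $x_D=x'$ which uses all the chosen generators.

\begin{lemma}\label{l:basic}
Let $\Phi$ be an orthant map and $\Phi'$ a minor of it.
\begin{itemize}
\item[(a)] $\Phi$ is a local homeomorphism at each regular point. Hence $R(\Phi)$ is open.
\item[(b)] A point is regular for $\Phi'$ if and only if its lifts are regular for $\Phi$. If $\Phi$ is separated, so is $\Phi'$.
\item[(c)] Let $\Phi$ be separated and $b\in R(\Phi)$. Then $b$ has finitely many preimages, and every point close enough to $b$ has exactly one preimage near each of them, and no other.
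\end{itemize}
\end{lemma}
\begin{proof}
(a) For small $h$ we have $\Phi(x+h)=\Phi(x)+\Psi(h)$, where $\Psi$ is an orthant map whose linear pieces are those of $\Phi$ on the orthants containing $x$. Apply Theorem~\ref{th:stw} to $\Psi$.

(b) Extend the chosen generators to a basis of $V$. In this basis the linear pieces at a lift are block triangular, and their determinants are those of $\Phi'$ times a common nonzero factor. This gives the first statement. Every vector in $W$ is a difference of two positive combinations of the chosen generators. Therefore two points with the same image under $\Phi'$ have lifts with the same image under $\Phi$, and the second statement follows.

(c) The preimages of $b$ are regular, so every orthant containing one is nonsingular and contains only one. The images of the orthants are closed. Hence a preimage of a point $b'$ close to $b$ lies in one of these nonsingular orthants, and so it is close to a preimage of $b$. Now use (a).
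\end{proof}

Given a nonsingular orthant, we can reverse signs of variables so that it becomes the nonnegative orthant, and take its generators as a basis of $V$. This puts $\Phi$ in the \emph{normal form}
\[
\Phi(\xi)=\xi^++G\xi^-.
\]
The minor obtained by choosing $e_i$ for all $i\notin D$ is then $\Phi_D(\xi):=\xi^++G_{DD}\xi^-$, $\xi\in\R^D$. For the map $F$ and a nonsingular $P+T$, put $E=2P-\Id$. Then $F(E\xi)=(P+T)E\xi^+-(P+T-E)E\xi^-$, so the corresponding normal form has
\begin{equation}\label{eq:G}
G=E(P+T)^{-1}-\Id .
\end{equation}
In particular, access in $G$ is the same as access in $T$.

\section{Piecewise linear systems with an invariant number of solutions}\label{sec:main}
This section contains the proof of the main theorem. We first show that a map with an invariant number is separated. Next we reduce a separated map, without changing the number of solutions, to a minor given by a monomial matrix. Finally we show that the cycles of that matrix have no access to each other in the original system. The first step is essentially a necessary condition of Stone \cite{Stone}, and we include a proof for completeness.

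\begin{proposition}\label{pr:sep}
Let $\Phi$ be an orthant map with range $K$. If all points of $\inte K$ have the same finite number of preimages, then $\Phi$ is separated and $R(\Phi)=\inte K$.
\end{proposition}
\begin{proof}
By Lemma~\ref{l:basic}(a), $R(\Phi)\subset\inte K$. So it suffices to show that no singular point is mapped into $\inte K$. The image of an orthant with zero determinant does not meet $\inte K$. Otherwise some interior point of that orthant would be mapped into $\inte K$, and a whole segment through it would have the same image.

Suppose that $x$ is singular and $\Phi(x)\in\inte K$. All orthants containing $x$ are then nonsingular, and two of them, differing in a single coordinate $i$, have determinants of opposite signs. The image of their common facet spans a hyperplane $\mathcal H$, and $a_i,\bar a_i$ lie strictly on the same side of $\mathcal H$. After moving $x$ slightly within this facet, we may assume that $b:=\Phi(x)\in\inte K$ lies in no subspace spanned by generators, other than $\mathcal H$ and $V$.

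Let $y$ be a preimage of $b$ with a zero component. The generators used by $y$ must span $\mathcal H$. Thus there are $|N|-1$ of them and none has the index $i$, so $y_i$ is the only zero component. For small $\varepsilon>0$, the point $b+\varepsilon a_i$ therefore has two preimages near $y$, one using $a_i$ and the other using $\bar a_i$. Every other preimage of $b$ is interior to a nonsingular orthant, so $b+\varepsilon a_i$ has a preimage near it too. Since $x$ has a zero component, $b+\varepsilon a_i$ has more preimages than $b$, a contradiction.
\end{proof}

\begin{proposition}\label{pr:power}
Let $\Phi$ be separated, and suppose that some point of $R(\Phi)$ has $\kappa$ preimages. Then $\kappa=2^r$ for an integer $r\ge0$, and some minor of $\Phi$ has a normal form $\xi^++C\xi^-$, where $C$ is a monomial matrix with $r$ cycles.
\end{proposition}
\begin{proof}
We use induction on $n=|N|$. For $n=0$ we have $\kappa=1$ and $C$ is empty. Let $n\geq1$, and let $U$ be the set of points of $R(\Phi)$ with $\kappa$ preimages. It is nonempty and invariant under multiplication by positive numbers. By Lemma~\ref{l:basic}(c), it is open and contains every connected subset of $R(\Phi)$ that it meets. There are two cases.

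\medskip\noindent\emph{Case 1: for some $b\in U$, some generator is used by no preimage of $b$.}
By symmetry we may assume that this generator is $\bar a_j$, so that all preimages $x$ of $b$ satisfy $x_j\ge0$. They are regular, hence so are the points $x+te_j$ for $t\geq0$, and in particular $a_j\ne0$. Thus the ray $\{b+ta_j:t\ge0\}$ lies in $R(\Phi)$, and therefore in $U$. It follows that the $\kappa$ points $x+te_j$ are all the preimages of $b+ta_j$.

Let $\Phi'$ be the minor obtained by choosing $a_j$, and let $b'$ be the class of $b$ modulo $a_j$. Deleting the $j$-th component of the preimages of $b$ gives preimages of $b'$. They are regular by Lemma~\ref{l:basic}(b), and they are distinct because $x_j\ge0$ is determined by $b$ and the other components. Conversely, any preimage of $b'$ has a lift which is a preimage of $b+ta_j$ for large $t$, so it is one of these. Hence $b'\in R(\Phi')$ has exactly $\kappa$ preimages. As $\Phi'$ is separated, the induction hypothesis applies.

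\medskip\noindent\emph{Case 2: for every $b\in U$, every generator is used by some preimage of $b$.}
Let $L$ be the convex cone spanned by all $2n$ generators. Take $b\in U$ and a generator $g$. If we increase the coefficient of $g$ in a preimage that uses it, the point stays regular. Hence $b+tg\in U$ for all $t\ge0$, and so $U+L\subset U$. Since $0$ is in the closure $\overline U$, we obtain $L\subset\overline U$. Let $K_g$ be the union of the images of the nonsingular orthants that select $g$. This set is closed and contains $U$. Therefore
\begin{equation}\label{eq:Kg}
L\subset K_g\qquad\mbox{for every generator } g.
\end{equation}
The cone spanned by a basis containing $g$ does not contain $-g$. By \eqref{eq:Kg}, $-g\notin L$ for every generator $g$, so no nontrivial nonnegative combination of generators vanishes. Thus $L$ is pointed. Since it contains the open set $U$, it has at least $n$ extreme rays.

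Each extreme ray contains a generator $g$. Let $\bar g$ be the other generator with the same index. By \eqref{eq:Kg}, $g\in K_{\bar g}$, so $g$ is a nonnegative combination of generators with other labels. By extremality one of them lies on the same ray. Thus every extreme ray contains at least two of the $2n$ generators. Consequently there are exactly $n$ extreme rays, each containing exactly two generators.

A nonsingular orthant selects one generator on each ray, and the remaining generators also lie one on each ray. The normal form at this orthant is therefore $\xi^++C\xi^-$ with $C$ monomial. In these coordinates $L=\R^n_+$, and any $b\in U$ is positive. A preimage $\xi$ of $b$ must use a generator on every ray. This means that $\xi$ has no zero component and that $\{i:\xi_i<0\}$ is a union of cycles of $C$. Each union of cycles gives exactly one preimage. Hence $\kappa=2^r$, where $r$ is the number of cycles.
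\end{proof}

Proposition~\ref{pr:power} says nothing about the indices that were removed. The next result shows that they cannot link two cycles. The idea is that a difference between two solutions would be passed along such a link, and would make the two solutions meet the boundary of the range at different places.

\begin{proposition}\label{pr:access}
Let $\Phi(\xi)=\xi^++G\xi^-$ be separated. Let $X,Y$ be disjoint nonempty index sets such that $G_{XX}$ and $G_{YY}$ are monomial and $G_{YX}=0$. Then no index of $Y$ has access in $G$ to an index of $X$.
\end{proposition}
\begin{proof}
Suppose the contrary, and take a shortest chain $j_{m+1},j_m,\ldots,j_0$ with $j_{m+1}\in Y$, $j_0\in X$ and $G_{j_{t+1}j_t}\ne0$ for all $t$. Then $m\ge1$, and $j_1,\ldots,j_m$ are distinct indices outside $X\cup Y$. Put $Z_t:=X\cup\{j_1,\ldots,j_t\}$. By minimality,
\begin{equation}\label{eq:short}
G_{j_{t+1}Z_{t-1}}=0\quad(1\le t\le m),\qquad G_{YZ_{m-1}}=0 .
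\end{equation}
All the minors below are separated by Lemma~\ref{l:basic}(b).

\medskip\noindent\emph{Step 1.} We claim that for $t=0,\ldots,m-1$ there are regular points $x,y$ of $\Phi_{Z_t}$, without zero components, such that
\begin{equation}\label{eq:claim}
\Phi_{Z_t}(x)=\Phi_{Z_t}(y),\qquad \delta:=G_{j_{t+1}Z_t}(x^--y^-)>0 .
\end{equation}
It is enough to find regular points with the same image and $\delta\ne0$. Indeed, we may interchange them, and by Lemma~\ref{l:basic}(a) we may move their common image off the image of the coordinate hyperplanes, which is nowhere dense.

For $t=0$ take $x=-v$ and $y=G_{XX}v$, where $v>0$ and $G_{j_1X}v\neq0$. Suppose that \eqref{eq:claim} holds for some $t\le m-1$. Then $(x,0)$ and $(y,\delta)$ have the same image under $\Phi_{Z_{t+1}}$. The second point is a lift of $y$, so it is regular. By separation so is the first, and hence
\begin{equation}\label{eq:reg}
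(x,-\varepsilon)\ \mbox{ is regular for }\Phi_{Z_{t+1}},\qquad \varepsilon>0 .
\end{equation}
For small $\varepsilon$, the point $x'=(x,-\varepsilon)$ has the same image as a regular point $y'$ near $(y,\delta)$. The last component of $y'$ is positive, so \eqref{eq:short} gives
\[
G_{j_{t+2}Z_{t+1}}\left((x')^--(y')^-\right)=\varepsilon\, G_{j_{t+2}j_{t+1}}\ne0 .
\]
The claim follows by induction.

\medskip\noindent\emph{Step 2.} Put $Z:=Z_{m-1}$, $j:=j_m$, $C:=G_{YY}$ and $u:=G_{Yj}\neq0$. Take $x,y,\delta$ from \eqref{eq:claim} with $t=m-1$. From now on $\Phi$ denotes the minor on $Z\cup\{j\}\cup Y$, and vectors are split accordingly. By \eqref{eq:short},
\begin{equation}\label{eq:Y}
\Phi(\xi)_Y=\xi_Y^++C\xi_Y^-+u\,\xi_j^- .
\end{equation}
The points $\hat x:=(x,0,0)$ and $\hat y:=(y,\delta,0)$ have the same image $c$, and $c_Y=0$.

The orthant containing $(y,\delta,e)$ is nonsingular, and on it $\Phi(\xi)_Y=\xi_Y$. Hence there is an open ball $B$ centred at $c$ such that every $b\in B$ with $b_Y\ge0$ has a preimage $\xi$ in this orthant, with $\xi_Y=b_Y$ and with no zero component outside $Y$. If $b_Y>0$, then $\xi$ is regular. If $b_i=0$ for some $i\in Y$, then $\xi$ is singular, because by \eqref{eq:Y} crossing the hyperplane $\xi_i=0$ multiplies the determinant by $-C_{ii}\le0$. Since $\Phi$ is separated,
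\begin{equation}\label{eq:B}
\{b\in B: b_Y\ge0\}\cap R(\Phi)=B^+:=\{b\in B:b_Y>0\}.
\end{equation}

\medskip\noindent\emph{Step 3.} We show that $u\ge0$. If $u_i<0$, choose $v>0$ with $v+u\ge0$ and $v_i+u_i=0$. The point $(x,-\varepsilon,\varepsilon v)$ is a lift of the point in \eqref{eq:reg}, so it is regular. For small $\varepsilon$ its image $b$ lies in $B$, and $b_Y=\varepsilon(v+u)$. This contradicts \eqref{eq:B}.

\medskip\noindent\emph{Step 4.} Let $\mathcal N$ be a closed ball centred at $\hat x$ on which $\xi_Z$ has the signs of $x$. Suppose that $\xi\in\mathcal N$ and $\Phi(\xi)=c+se_j$ with $s\in\R$. The three terms in \eqref{eq:Y} are nonnegative and their sum is zero, so $\xi_Y=0$ and $\xi_j\ge0$. Then $\Phi_Z(\xi_Z)=\Phi_Z(x)$, which gives $\xi_Z=x$, and the $j$-th equation gives $s=\xi_j\geq0$. Thus $\hat x$ is the only preimage of $c$ in $\mathcal N$, and
\begin{equation}\label{eq:miss}
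c+se_j\notin\Phi(\mathcal N),\qquad s<0 .
\end{equation}
Shrink $B$ so that it misses the compact set $\Phi(\partial\mathcal N)$. The set $\Phi(\mathcal N)\cap B^+$ is closed in $B^+$, and it contains $\Phi(x,0,\varepsilon e)$ for small $\varepsilon>0$. It is also open, because the preimages in $\mathcal N$ of its points are interior to $\mathcal N$ and, by \eqref{eq:B}, regular. As $B^+$ is connected, the compact set $\Phi(\mathcal N)$ contains $B^+$, and hence its closure. This contradicts \eqref{eq:miss}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(a)] If $T\in\R^{n\times n}$ has the invariant number $\kappa$, then $\kappa=2^r$ for an integer $0\le r\le w(T)$. In particular, $\kappa\le2$ if $T$ is irreducible.
\item[(b)] For every $M\in\R^{n\times n}$ and every integer $0\le r\le w(M)$, some matrix $T$ with the same off-diagonal zero pattern as $M$ has the invariant number $2^r$.
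\end{itemize}
\end{theorem}
\begin{proof}
(a) By Propositions~\ref{pr:sep} and \ref{pr:power}, $F$ is separated, $\kappa=2^r$, and a minor of $F$ on some index set $D$ has a normal form given by a monomial matrix $C$ with $r$ cycles. The generators chosen to form the minor, together with those defining its normal form, determine a nonsingular orthant of $F$. The matrix \eqref{eq:G} of this orthant satisfies $G_{DD}=C$. By Proposition~\ref{pr:access}, no cycle of $C$ has access in $G$ to another one. Taking one index from each cycle, we obtain $r\le w(G)=w(T)$.

(b) We may assume that $M$ has zero diagonal and $\|M\|\le1/3$. Let $X$ consist of $r$ indices none of which has access to another, and let $J$ be its complement. Put $T:=M+\diag(d)$, with $d_i=-1/2$ on $X$ and $d_i=1$ on $J$. The equations of \eqref{eq:pwls} with indices in $J$ can be written as
\[
x_J=\psi\left(b_J-M_{JX}x_X-M_{JJ}x_J\right),
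\]
where $\psi$ applies to each component the inverse of $t\mapsto t^++t$, which is $1$-Lipschitz. By the contraction principle they determine $x_J$ as a continuous function of $(x_X,b_J)$, with Lipschitz constant at most $1/2$ in $x_X$.

Let $i\in X$. The indices to which $i$ has access define a self-contained subsystem, and they include no other element of $X$. Hence, after $x_J$ is eliminated, $(Mx)_i$ becomes a continuous function $\eta_i(x_i,b_J)$ with Lipschitz constant at most $1/6$ in $x_i$. The remaining equations are
\[
\tfrac12|x_i|+\eta_i(x_i,b_J)=b_i,\qquad i\in X .
\]
The $i$-th of them has two, one or no solutions according as $b_i-\eta_i(0,b_J)$ is positive, zero or negative. Thus $\inte K(T)$ is the set where all these differences are positive, and on it there are $2^r$ solutions.
\end{proof}

The next example shows that the bound in (a) is a consequence of invariance, and not of the zero pattern alone.

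\begin{example}
Let $T=-\frac12\Id+\varepsilon M$, where $M$ is not diagonal, and let $b=e$. For $\varepsilon=0$ the matrix $T$ has the invariant number $2^n$, and the solutions are $(\pm2,\ldots,\pm2)^\top$. They persist as regular solutions for small $\varepsilon\ne0$, although $w(T)<n$. By Theorem~\ref{th:main}, any such coupling, however weak, destroys the invariance.
\end{example}

\section{The semi-smooth Newton method when the rows have definite sign}\label{sec:newton}
Throughout this section (H) is assumed. For $P\in\mathcal P$, let $E(P)$ be the unique diagonal matrix with diagonal entries $\pm1$ such that $E(P)(P+T)^{-1}\ge0$. Put
\[
\mathcal E(T):=\{E(P):P\in\mathcal P\},\qquad \Omega(b):=\{y:F(y)\le b\}=\{y:Ty\le b,\ (T+\Id)y\le b\}.
\]
A point $x\in\Omega(b)$ is \emph{$E$-greatest} if $E(x-y)\ge0$ for all $y\in\Omega(b)$. For each $E$ there is at most one such point. The following proof adapts the monotonicity argument of \cite{BC,BBFN} to signs that vary with $P$.

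\begin{theorem}\label{th:newton}
Assume (H) and $\Omega(b)\ne\emptyset$. For every $x^0\in\R^n$, the iterate $x^{n+1}$ of \eqref{eq:newton} solves \eqref{eq:pwls} and is the $E(P(x^0))$-greatest point of $\Omega(b)$. The solutions of \eqref{eq:pwls} are exactly the $E$-greatest points with $E\in\mathcal E(T)$, and $T$ has the invariant number $|\mathcal E(T)|$.
\end{theorem}
\begin{proof}
For all $P\in\mathcal P$ and $x\in\R^n$,
\begin{equation}\label{eq:conv}
[\Id-P(x)+T]x\le(P+T)x\le[P(x)+T]x=F(x).
\end{equation}
Write $A_k:=P(x^k)+T$ and $E_k:=E(P(x^k))$, and let $y\in\Omega(b)$. By \eqref{eq:conv}, $A_k(x^{k+1}-y)\ge b-F(y)\ge0$. For $k\ge1$ we also have $A_k(x^k-x^{k+1})=F(x^k)-A_{k-1}x^k\ge0$. Multiplying by $E_kA_k^{-1}\geq0$, we get
\begin{equation}\label{eq:mono}
E_k(x^{k+1}-y)\ge0\quad(k\ge0),\qquad E_k(x^k-x^{k+1})\ge0\quad(k\ge1).
\end{equation}
Whatever the signs in $E_k$ are, $x_i^{k+1}$ lies between $x_i^k$ and $y_i$ for $k\ge1$. Hence each sequence $\{x_i^k\}_{k\ge1}$ is monotone, and each diagonal entry of $P(x^k)$ changes at most once for $k\ge1$.

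If $P(x^{k+1})=P(x^k)$ for some $1\le k\le n$, then $F(x^{k+1})=b$ and the sequence is constant from $x^{k+1}$ on. Otherwise all $n$ entries have changed, and $P(x^{n+1})=\Id-P(x^1)$. In this case \eqref{eq:conv} gives $A_{n+1}x^1\le A_0x^1=b=A_{n+1}x^{n+2}$, so that $E_{n+1}(x^{n+2}-x^1)\ge0$. By monotonicity, $E_{n+1}(x^{n+2}-x^{n+1})\ge0$. Together with \eqref{eq:mono} this yields $x^{n+2}=x^{n+1}$, that is, $F(x^{n+1})=b$.

We have $E_0(x^1-y)\ge0$, and $x_i^{n+1}$ lies between $x_i^1$ and $y_i$. Thus $E_0(x^{n+1}-y)\ge0$ for all $y\in\Omega(b)$. Every $P\in\mathcal P$ equals $P(x^0)$ for some $x^0$, and every solution is a fixed point of \eqref{eq:newton}. This gives the description of the solutions.

Finally, let $b\in\inte K(T)$. Then $F(y)=b-\varepsilon e$ for some $y$ and some $\varepsilon>0$, so $y\in\inte\Omega(b)$. The $E$-greatest point $x$ must satisfy $E(x-y)>0$. Hence different matrices $E$ give different solutions.
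\end{proof}

The bound $n+1$ is attained for every $n$.

\begin{example}
Let $T$ have the entries $1$ on the diagonal, $-3$ on the subdiagonal and $0$ elsewhere. Then $\mathcal E(T)=\{\Id\}$, and for $b=-Te$ the only solution is $-e$. Take $x^0=e$. Suppose that $k<n$ and that exactly the first $k$ diagonal entries of $P(x^k)$ vanish. The vector $d=x^{k+1}+e$ solves $[P(x^k)+T]d=P(x^k)e$, so
\[
d_1=\cdots=d_k=0,\qquad d_{k+1}=\tfrac12,\qquad d_i=\tfrac12(1+3d_{i-1})>1\quad(i>k+1).
\]
Thus $x^{k+1}\neq-e$, and exactly the first $k+1$ diagonal entries of $P(x^{k+1})$ vanish. By induction, $x^n$ is not a solution.
\end{example}

Combining Theorems~\ref{th:main} and \ref{th:newton}, we can read the number of solutions from a single nonnegative matrix. Let $E:=E(0)$ record the signs of the rows of $T^{-1}$, and put
\[
P_0:=\tfrac12(\Id+E),\qquad H:=E(P_0+T)^{-1}.
\]
Access in $H$ is the same as in $T$. We call a class $X$ of $T$ \emph{folded} if $\rho(H_{XX})\ge1$.

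\begin{theorem}\label{th:sign}
Assume (H), and let $r$ be the number of folded classes. Then $H\ge0$ and the following hold.
\begin{itemize}
\item[(a)] No index outside a folded class has access to it.
\item[(b)] $\mathcal E(T)$ consists of the $2^r$ matrices obtained from $E$ by reversing the signs on a union of folded classes.
\item[(c)] For $b\in\inte K(T)$, system \eqref{eq:pwls} has $2^r$ solutions. For any other $b\in K(T)$ it has $2^s$ solutions, with $0\le s\le r$.
\end{itemize}
In particular, the solution is unique for all $b\in K(T)$ if and only if $\rho(H)<1$.
\end{theorem}
\begin{proof}
Pass from $P=0$ to $P_0$ by raising, one at a time, the entries $P_{ii}$ with $E_{ii}=1$. Suppose that $E(P)=E$ before such a change, and let $S=(P+T)^{-1}$. Then $S_{ii}\ge0$, and the new inverse is $S-Se_ie_i^\top S/(1+S_{ii})$. Row $j$ is unchanged if $S_{ji}=0$. Otherwise its $i$-th entry becomes $S_{ji}/(1+S_{ii})$ and keeps its sign. Therefore $E(P_0)=E$, that is, $H\ge0$.

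The elements of $\mathcal P$ are the matrices $P=P_0-E\Delta$ with $\Delta\in\mathcal P$. Since $(P+T)E=H^{-1}-\Delta$,
\[
S_\Delta:=E(P+T)^{-1}=H(\Id-\Delta H)^{-1}.
\]
In a suitable ordering of the classes all these matrices are block triangular. In particular, $[(P+T)^{-1}]_{XX}=(P_{XX}+T_{XX})^{-1}$ for every class $X$. Hence $T_{XX}$ satisfies (H), and $\mathcal E(T)$ is the Cartesian product of the sets $\mathcal E(T_{XX})$. By Theorem~\ref{th:newton} and Theorem~\ref{th:main}(a), each of these sets has at most two elements.

If $\rho(H_{XX})<1$, the Neumann series gives $(S_\Delta)_{XX}\ge0$ for all $\Delta$, so $\mathcal E(T_{XX})=\{E_{XX}\}$. Suppose now that $\lambda:=\rho(H_{XX})\ge1$. Let $v$ be a positive Perron vector of $H_{XX}$, extended by zeros, and let $\Delta$ have its ones exactly on $X$. Then $\Delta Hv=\lambda v$. As $\Id-\Delta H$ is nonsingular, $\lambda>1$ and
\[
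S_\Delta v=\frac{1}{1-\lambda}Hv .
\]
So row $j$ of $S_\Delta$ is nonpositive whenever $H_{jX}\ne0$. This applies to every $j\in X$, whence $\mathcal E(T_{XX})=\{E_{XX},-E_{XX}\}$, and (b) follows. For any other class $Y$ we have $(S_\Delta)_{YY}=H_{YY}$, which is nonnegative and nonsingular. Thus every row of $S_\Delta$ outside $X$ has a positive entry. Consequently $H_{jX}=0$ for $j\notin X$, which proves (a).

The first part of (c) follows from (b) and Theorem~\ref{th:newton}. For the second, let $J$ be the union of the classes that are not folded. By (a), the equations with indices in $J$ involve only $x_J$. Applying Theorem~\ref{th:newton} to one class after another, we see that they have at most one solution. Once $x_J$ is fixed, the folded classes give $r$ independent systems, each with at most two solutions. This proves (c). The last statement holds because $r=0$ if and only if $\rho(H)<1$.
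\end{proof}

Folded classes occur in every size.

\begin{example}
Let $T=\Id-\beta ee^\top$ with $\beta=4/(4n-1)$. With $d=(\Id+P)^{-1}e$ we have
\[
(P+T)^{-1}=(\Id+P)^{-1}+\frac{\beta}{1-\beta e^\top d}\,dd^\top .
\]
If $P\ne0$, then $e^\top d\le n-\frac12$ and this matrix is positive. For $P=0$ it equals $\Id-4ee^\top$, which is negative. So $T$ is irreducible, satisfies (H) and has the invariant number two. For $b\in K(T)$, the method \eqref{eq:newton} finds the least point of $\Omega(b)$ if $x^0\le0$, and the greatest point otherwise.
\end{example}

\section{Application to complementarity and quadratic programming}\label{sec:qp}
We first transfer Theorem~\ref{th:main} to the linear complementarity problem
\begin{equation}\label{eq:lcp}
z\ge0,\qquad Mz+q\ge0,\qquad z^\top(Mz+q)=0 .
\end{equation}
Following \cite{Stone}, we write $M\in{\rm INS}_\kappa$ if \eqref{eq:lcp} has exactly $\kappa$ solutions for every $q$ interior to the set of vectors for which it is solvable.

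\begin{corollary}\label{cor:ins}
If $M\in{\rm INS}_\kappa$, then $\kappa=2^r$ with $0\le r\le w(M)$. All these values occur among the matrices with the off-diagonal zero pattern of $M$ up to equality of the access relation.
\end{corollary}
\begin{proof}
Choose $t>0$ such that $tM-\Id$ is nonsingular, and let $T=(tM-\Id)^{-1}$. Access in $T$ and in $M$ is the same, and $F(x)=T(tMx^+-x^-)$. Hence $x\mapsto z=tx^+$ is a bijection from the solutions of $F(x)=-Tq$ onto those of \eqref{eq:lcp}. The first statement now follows from Theorem~\ref{th:main}(a). The second means that each value is attained by a matrix with the same access relation as $M$. The matrices $T$ constructed for Theorem~\ref{th:main}(b) are nonsingular, and $\Id+T^{-1}$ has the required property.
\end{proof}

When $M=Q$ is symmetric, the solutions of \eqref{eq:lcp} are the Karush--Kuhn--Tucker (KKT) points of
\begin{equation}\label{eq:qp}
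\mbox{Minimize }\ \tfrac12z^\top Qz+q^\top z\qquad\mbox{subject to }\ z\in\R^n_+ .
\end{equation}
Unlike \cite{BBFN}, we do not assume that $Q$ is positive definite. Let $\nu(X)$ be the number of negative eigenvalues of $Q_{XX}$. The \emph{Morse index} of a KKT point $z$ is $\nu(\{i:z_i>0\})$. In this setting the exponent $r$ has a spectral meaning.

\begin{theorem}\label{th:qp}
Let $Q\in{\rm INS}_\kappa$ be symmetric, with nonzero principal minors and with $r$ negative eigenvalues. Then $\kappa=2^r$, and each irreducible diagonal block of $Q$ has at most one negative eigenvalue. For every $q$ interior to the set on which KKT points exist, \eqref{eq:qp} has exactly $\binom rm$ KKT points of Morse index $m$, and exactly one local minimizer.
\end{theorem}
\begin{proof}
The KKT points are the vectors $z=\xi^-$ with $\Phi(\xi):=\xi^+-Q\xi^-=q$, and $z$ determines $\xi$. By Proposition~\ref{pr:sep}, $\Phi$ is separated and the vectors $q$ in question form $R(\Phi)$. The orthant whose negative coordinates form the set $X$ has the determinant $\det Q_{XX}$. By eigenvalue interlacing, $\nu(X)$ changes by at most one between adjacent orthants, so it changes exactly when the determinant changes sign. Hence all orthants containing a regular point have the same $\nu(X)$. By Lemma~\ref{l:basic}(c), the number of KKT points of each Morse index is locally constant on $R(\Phi)$.

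The set $R(\Phi)$ is connected. Indeed, the images of the open orthants are convex subsets of $R(\Phi)$, and their union is dense in it. For two adjacent orthants, these images overlap if the determinants have opposite signs. Otherwise they are joined through the image of the relative interior of the common facet, which consists of regular points.

Each of the values $0,\ldots,r$ is taken by some $\nu(X)$. Therefore each of them occurs as a Morse index for every $q\in R(\Phi)$, and $\kappa\ge r+1$. Suppose that $Q$ is irreducible. By Corollary~\ref{cor:ins}, $\kappa\le2$. So either $r=1$ and there are two KKT points, of indices $0$ and $1$, or $Q$ is positive definite and there is one.

In general $Q$ is a direct sum of irreducible blocks. The range of $\Phi$ and the sets of KKT points are Cartesian products, so each block also has an invariant number of solutions. Morse indices add over the blocks, which gives the stated counts. A KKT point of positive index is not a local minimizer. At the one of index zero, regularity shows that $Q_{XX}$ is positive definite for $X=\{i:(Qz+q)_i=0\}$. Thus the second order sufficient condition holds there.
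\end{proof}

\begin{example}
Consider
\[
Q_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Q_2=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad Q_3=\begin{bmatrix}-1&2\\2&-1\end{bmatrix}.
\]
Each is irreducible and has one negative eigenvalue. We have $Q_1\in{\rm INS}_1$ and $Q_2\in{\rm INS}_2$. Both are covered by Corollary~\ref{cor:ins}, and $Q_1$ shows that Theorem~\ref{th:qp} needs the assumption on the minors. The matrix $Q_3$ has no invariant number, since there are three KKT points for $q=e$ and one for $q=-e$.
\end{example}

\section{Conclusions}\label{sec:concl}
We determined, for each off-diagonal zero pattern of $T$, all the invariant numbers of solutions that \eqref{eq:pwls} can have. They are the powers of two up to $2^{w(T)}$. For the matrices of \cite[Theorem~3]{BBFN} this gives an exact count, which replaces the uniqueness assertion made there. The semi-smooth Newton method still terminates, in at most $n+1$ steps, and the signs of the rows of the first inverse decide which solution it returns.

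One related question is left open. When some matrices $P+T$ are singular, the number of solutions may be constant for almost all $b\in K(T)$ without being constant on $\inte K(T)$. The map $F$ need not be separated in that case, and we do not know whether this number must still be a power of two.

\end{document}
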